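# Testing shape constraints on distributions: three terms are as hard as learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which local linear constraints on a distribution over $n$ elements can be tested with fewer samples than it takes to learn the distribution. Monotonicity over a partial order is the case of inequalities $p(u)\ge p(v)$. Our main result is an explicit bounded-degree system of inequalities $2p(u)\ge p(v)+p(v')$ for which $\epsilon$-testing requires $\Omega(n/\epsilon^2)$ samples, for all small $\epsilon$ at once. This is the cost of learning an arbitrary distribution. To our knowledge, no system of linear inequalities with boundedly many terms each was known to require more than $O(n/\log n)$ samples at constant $\epsilon$.

The same bound holds for every inequality with at least three terms whose coefficients sum to zero, and for concavity over a finite set of points in Euclidean space. An $\Omega(n)$ bound holds even for equations $p(u)=p(v)+p(v')$. Three terms are necessary, since we also show that every system of homogeneous two-term inequalities is testable with $o(n)$ samples. Thus monotonicity is the only linear shape constraint that is always easier to test than to learn.

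## 1 Introduction

We study the number of samples needed to test whether a distribution satisfies a given system of local linear constraints. Call an inequality
$$a_1p(v_1)+\dots+a_kp(v_k)\ge 0$$
a *shape inequality* if its coefficients sum to zero, so that it is unaffected by adding a constant to $p$. Monotonicity, convexity, the sign of a higher difference, subharmonicity and supermodularity are each expressed by imposing such an inequality on a list of tuples $(v_1,\dots,v_k)$. A tester is given the list and independent samples from $p$. It should accept if all the inequalities hold, and reject if $p$ is $\epsilon$-far in $L_1$ distance from every distribution for which they hold.

Any property can be tested with $O(n/\epsilon^2)$ samples by learning $p$, and the basic question about a property is whether one can do better. For the properties studied so far the answer has generally been yes. Even the hardest symmetric properties, and monotonicity over a matching, save a factor of $\log n$. A property defined by local linear constraints has a short description, is convex, and has constant-size witnesses of violation. One might expect that this much structure always buys some saving.

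We show that it does not. Our results are of two kinds. The lower bounds show that constraints with three terms can make testing as hard as learning. The upper bound shows that constraints with two terms cannot.

### 1.1 Previous Work

Monotonicity over a total order is testable with $\Theta(\sqrt n)$ samples at constant $\epsilon$ [BKR04, ADK15]. Bhattacharyya, Fischer, Rubinfeld and Valiant [BFRV10], whose paper is our starting point, allowed an arbitrary partial order. They proved that a perfect matching requires $n^{1-o(1)}$ samples, showing that a natural non-symmetric property can be almost as hard to test as to learn. Aliakbarpour et al. [AGP+19] found the tight bound for the matching to be $\Theta(n/\log n)$. They also reduced general posets to bipartite ones, and gave an $O(\Delta^3n/(\epsilon^2\log n))$ tester for bipartite posets of degree $\Delta$.

Both lower bounds proceed by reduction to a symmetric problem and moment matching [Val08]. Symmetric properties are testable with $O(n/\log n)$ samples [VV17], so that route does not lead to a linear bound. Properties defined by general linear inequalities appear in [CFG+22], in connection with tolerant testing. For Gaussian observations, [BCG18] shows that the orthant is a hardest convex hypothesis up to logarithmic factors.

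The closest analogue of our results is in the query model for strings. Assignments to 2CNF formulas are testable with $O(\sqrt n)$ queries [FLN+02], while some 3CNF formulas require $\Omega(n)$ queries [BHR05]. Classifications of constraint types followed [BY13, CVY19].

Encoding a string $y$ as the uniform distribution on the pairs $(i,y_i)$ turns the example of [BHR05] into a hard property of distributions, but that property is not convex. Taking its convex hull loses the local description. Taking the hull of each constraint separately admits fractional solutions, and the distance to the property need not survive. The difficulty is to have locality and convexity together.

### 1.2 Our Results and Techniques

Theorem 8 and Corollary 15 together give the following dichotomy.

> Fix a shape inequality with $k$ nonzero terms. If $k=2$, every system built from it is testable with $o(n)$ samples, for each fixed $\epsilon$. If $k\ge3$, some bounded-degree system built from it has sample complexity $\Theta(n/\epsilon^2)$, for all sufficiently small $\epsilon$.

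**Midpoint concavity.** The central case is $2p(u)\ge p(v)+p(v')$. We hide one bit by recursive secret sharing [Sha79], over alphabets that double in size at each level. The bit can be recovered by a linear-size circuit of maxima and averages, and such a circuit can be written with midpoint inequalities. The growth of the alphabets makes the decoding losses summable, so the circuit certifies a constant $L_1$ distance.

The gates of the circuit are themselves elements of the domain, and their values give the secret away. We therefore damp the signal by a constant factor at each level. The inequalities remain exact under damping, while the upper gates become nearly invisible to sampling. No moment matching is involved. The analysis replaces noisy observations by random erasures and applies a threshold recursion, two ideas familiar from leakage-resilient circuits [DDF14, AIS18].

**Other constraints.** Small gadgets extend the bound to all shape inequalities with three or more terms. We also obtain $\Omega(n/\epsilon^2)$ for ordinary concavity over a finite point set, and $\Omega(n)$ for equations $p(u)=p(v)+p(v')$. For comparison, disjoint equations $p(u)=p(v)$ express closeness of two distributions, which takes $\Theta(n^{2/3})$ samples [Val08, CDVV14].

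**Two-term constraints.** To show that three is the threshold, we give an $o(n)$ tester for every cone with a bounded Helly number with respect to boxes. This includes all systems of homogeneous two-term inequalities, with arbitrary coefficients. The main step is a covering lemma in the spirit of hypergraph containers [BMS15, ST15]. Its proof combines conditioning to remove correlations [RT12, BH16] with the choice of scales used in strong regularity [AFKS00].

### 1.3 Preliminaries

All our properties have the form $p\in K$, where $K\subseteq\mathbb R_{\ge0}^n$ is a cone containing $0$.

**Definition 1** *A distribution $p$ is $\epsilon$-far from $K$ if $\|p-p'\|_1\ge\epsilon$ for every distribution $p'\in K$. An $\epsilon$-tester for $K$ receives independent samples from $p$. It accepts with probability at least $2/3$ if $p\in K$, and with probability at most $1/3$ if $p$ is $\epsilon$-far from $K$.*

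**Definition 2** *A shape inequality with $k$ terms is a vector $a=(a_1,\dots,a_k)$ of nonzero reals with sum zero. An $a$-system is a set of constraints $\sum_i a_iz(v_i)\ge0$, each on $k$ distinct elements. The degree of a system is the largest number of constraints containing one element. To test a system is to test its cone of nonnegative solutions.*

We use three standard facts.

1. If $p$ is $\epsilon$-far from $K$, then $\|p-z\|_1\ge\epsilon/2$ for every vector $z\in K$. Indeed, normalizing $z$ at most doubles its distance from $p$.
2. For a nonzero $x\in\mathbb R^n_{\ge0}$, independent counts $J_v\sim\mathrm{Poi}(\lambda x(v))$ are equivalent to $\mathrm{Poi}(\lambda\|x\|_1)$ independent samples from $x/\|x\|_1$.
3. The total variation distance between $\mathrm{Poi}(\mu)$ and $\mathrm{Poi}(\nu)$ is at most $|\sqrt\mu-\sqrt\nu|$. This holds because their Hellinger affinity is $\exp(-(\sqrt\mu-\sqrt\nu)^2/2)$.

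We write $\operatorname{avg}_S z$ for the average of $z$ over a set $S$.

## 2 Lower Bounds

We first prove the lower bound for one particular inequality, and then adapt the construction to the others.

### 2.1 Testing midpoint concavity

In this subsection we allow an element to be repeated within a constraint. Repetitions are removed in Section 2.2.

**Definition 3** *A midpoint system is a set of constraints $z(u)\ge\frac12(z(v)+z(v'))$ with $u\notin\{v,v'\}$. We call $u$ the head and $v,v'$ the tails. The case $v=v'$ is allowed, and gives $z(u)\ge z(v)$.*

**Theorem 4** *There is a constant $c>0$ such that for every large $n$ there is a midpoint system of degree at most $4$ on $n$ elements, constructible in polynomial time, with the following property. For every $\epsilon\in(0,c)$, every $\epsilon$-tester for the system uses at least $cn/\epsilon^2$ samples.*

**Proof** We construct the system together with two random vectors $d^0,d^1\in[-1,1]^n$. The hard distributions will be proportional to $1+\delta d^0$ and $1+\delta d^1$, with $\delta=\Theta(\epsilon)$.

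*Gates.* A gate is an element $g$ with one argument or two distinct arguments. It contributes constraints on a general vector $z$. Its value in the vectors $d$ that we construct is computed from its arguments.

| Gate | Constraints | Value $d(g)$ |
|---|---|---|
| copy of $u$ | $z(g)\ge z(u)$ | $d(u)$ |
| maximum of $u,v$ | $z(g)\ge z(u)$ and $z(g)\ge z(v)$ | $\max(d(u),d(v))$ |
| average of $u,v$ | $z(g)\ge\frac12(z(u)+z(v))$ | $\frac12(d(u)+d(v))$ |
| halving of $u$ | $z(g)\ge\frac12(z(u)+z(o))$ | $\frac12d(u)$ |

In a halving gate, $o$ is a new element, called a *reference*. All references have value $0$.

*Blocks.* For $i\ge0$ put
$$q_i=2^{i+3},\qquad w_i=2^{-5i},\qquad m_i=q_0q_1\cdots q_{i-1}.$$
Let $F_i$ be the field with $q_i$ elements. Fix a bijection $\sigma\mapsto f_\sigma$ from $F_{i+1}$ to the $2q_i$ polynomials $\sigma_1t+\sigma_2t^2$ with $\sigma_1\in F_i$ and $\sigma_2\in\{0,1\}$. If $\sigma\ne\sigma'$, then for all $r,r'\in F_i$ the polynomials $f_\sigma+r$ and $f_{\sigma'}+r'$ agree on at most two points of $F_i$.

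A *block of level $i$* has one output element $\mathrm{out}(\sigma)$ for each $\sigma\in F_i$. A block of level $0$ consists of its $q_0$ outputs alone.

A block of level $i+1$ contains $q_i$ disjoint blocks of level $i$, its *children*, indexed by $t\in F_i$. Output $y$ of child $t$ passes through a chain of five halving gates, the last of which we call $\mathrm{in}(t,y)$. A circuit of copy, average and maximum gates then computes
$$d(\mathrm{out}(\sigma))=\max_{r\in F_i}\ \frac1{q_i}\sum_{t\in F_i}d\big(\mathrm{in}(t,f_\sigma(t)+r)\big),\qquad\sigma\in F_{i+1}.\tag{1}$$
Each average is a complete binary tree, which is possible because $q_i$ is a power of two. Copy gates ensure that no element is an argument of more than two gates.

The *own elements* of a block are those that do not lie in its children. For an absolute constant $C_0$, a block of level $0$ has at most $C_0$ own elements, and a block of level $i+1$ has at most $C_0q_i^3$. A block of level $i$ therefore has at most
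$$C_0m_i\Big(1+\sum_{j\ge0}\frac{q_j^3}{m_{j+1}}\Big)$$
elements. The series converges, since $m_{j+1}\ge2^{j(j+1)/2}$. Fix $C_1$ such that this bound is at most $C_1m_i-1$ for all $i$.

*The system.* Let $h$ be the largest integer with $C_1m_h\le n$. For large $n$ we have $h\ge1$. Take $\lfloor n/(C_1m_h)\rfloor$ disjoint blocks of level $h$, called the *top blocks*. There are fewer than $q_h$ of them.

Fix distinct $\sigma^0,\sigma^1\in F_h$. For each top block, add a new reference $o$ and the *top constraint*
$$z(o)\ge z(\mathrm{out}(\sigma^1)).$$
Join all references in one directed cycle of constraints $z(o)\ge z(o')$. Finally, pad the domain to size $n$ with unconstrained elements of value $0$. The degree is at most $4$.

*The vectors.* To draw $d^b$, for $b\in\{0,1\}$, give every top block the symbol $\sigma^b$. A block of level $i+1$ with symbol $\sigma$ draws an independent uniform $r\in F_i$ and gives child $t$ the symbol $f_\sigma(t)+r$. In a block of level $0$, the output indexed by its symbol has value $1$ and the other outputs have value $-1$. The gates then take the values in the table.

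Let $T$ be the set of level-$0$ outputs of value $1$, and let $O$ be the set of references. There is one element of $T$ in each block of level $0$, and each such block feeds halving gates. Hence
$$|O|\ge|T|\ge \frac n{2C_1}.$$

Give weight $\omega(v)=1$ to the elements of level-$0$ blocks, weight $\omega(v)=w_i$ to the own elements of blocks of level $i+1$, and weight $0$ to all other elements.

**Claim 5** *Always $|d^b(v)|\le\omega(v)$ for all $v$, and $d^0$ satisfies the system.*

**Proof** Let $\theta_i=\sum_{j<i}2/q_j$, so that $\theta_i<1/2$. We show by induction that in a block of level $i$ with symbol $\sigma$, output $\sigma$ has value $w_i$, and every other output has value in $[-w_i,(2\theta_i-1)w_i]$. This holds at level $0$.

Consider a block of level $i+1$. All its own elements have values in $[-w_i,w_i]$, and the elements $\mathrm{in}(t,y)$ carry the children's outputs multiplied by $w_{i+1}/w_i$. For the true symbol and the drawn $r$, every term in (1) equals $w_{i+1}$, the largest possible value. For another symbol and any $r$, at most two terms use the true symbol of a child. That average is therefore at most
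$$(2\theta_i-1)w_{i+1}+\frac2{q_i}\cdot2w_{i+1}=(2\theta_{i+1}-1)w_{i+1}.$$

The gate and cycle constraints hold by construction. In $d^0$, output $\sigma^1$ of each top block is negative, so the top constraints hold as well. ■

**Claim 6** *For every outcome of $d^1$, every real vector $z$ satisfying the system has $\|z-d^1\|_1\ge|T|$.*

**Proof** The cycle forces $z$ to be constant on $O$. Let $z'$ be $z$ minus this constant. Then $z'$ also satisfies the system.

For a block $B$ of level $i$ with symbol $\sigma$, we have
$$z'(\mathrm{out}(\sigma))\ge w_i\operatorname{avg}_{T\cap B}z'.$$
This follows by induction from the gate constraints, keeping in (1) only the $r$ that the block drew.

In $d^1$ the top blocks have symbol $\sigma^1$, so the top constraints give $\operatorname{avg}_Tz'\le0$. In other words, the functional $\operatorname{avg}_T-\operatorname{avg}_O$ is at most $0$ at $z$. It equals $1$ at $d^1$, and its coefficients are at most $1/|T|$ in absolute value. ■

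**Claim 7** *Let $\rho=2^{-21}/C_0$. Form a set $R$ by including each element $v$ with probability at most $\rho\,\omega(v)$, independently of the other elements and of the vectors. Then $(R,d^0|_R)$ and $(R,d^1|_R)$ are at total variation distance at most $1/100$.*

**Proof** Call a block *exposed* if one of its own elements is in $R$, or if at least two of its children are exposed.

Fix $R$. We claim that if a block $B$ is not exposed, then the law of the values on $R\cap B$ does not depend on the symbol of $B$. At level $0$ the set $R\cap B$ is empty. At higher levels it lies inside the children, which are independent given their symbols. By induction, the law on each unexposed child does not depend on that child's symbol. At most one child $t$ is exposed, and its symbol $f_\sigma(t)+r$ is uniform whatever $\sigma$ is. This proves the assertion.

It remains to bound the probability $e_i$ that a block of level $i$ is exposed. We show that $e_i\le1/(8q_i^2)$. First, $e_0\le C_0\rho\le1/512$. Next, children are exposed independently and $q_i^5w_i=2^{15}$, so
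$$e_{i+1}\le\frac{q_i^2}2\Big(\frac1{8q_i^2}\Big)^2+C_0q_i^3\rho w_i=\frac1{128q_i^2}+\frac1{64q_i^2}\le\frac1{8q_{i+1}^2}.$$
The probability that some top block is exposed is thus at most $1/(8q_h)\le1/100$. ■

We now pass to samples. Let $\delta=4C_1\epsilon$, which is at most $1/2$ if $c$ is small. Put
$$x^b=1+\delta d^b,\qquad p^b=x^b/\|x^b\|_1.$$
The solutions of the system are preserved by adding constants and by positive scaling. By Claim 5, $p^0$ satisfies the system. By Claim 6, $p^1$ is at distance at least $\delta|T|/(2n)\ge\epsilon$ from every solution.

Let $\lambda=\rho^2/(4\delta^2)$, and consider independent counts $J_v\sim\mathrm{Poi}(\lambda x^b(v))$. The parameter of $J_v$ lies between $\mu_-=\lambda(1-\delta\omega(v))$ and $\mu_+=\lambda(1+\delta\omega(v))$. For each $j$, the function $e^{-\mu}\mu^j/j!$ is unimodal in $\mu$, so its minimum on this interval is at an endpoint. All the possible laws of $J_v$ therefore dominate one fixed measure of mass $1-\rho_v$, where
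$$\rho_v=d_{TV}\big(\mathrm{Poi}(\mu_-),\mathrm{Poi}(\mu_+)\big)\le2\delta\sqrt\lambda\,\omega(v)=\rho\,\omega(v).$$

So $J_v$ can be generated as follows. Put $v$ in $R$ with probability $\rho_v$. If $v\notin R$, draw $J_v$ from a fixed law. Otherwise draw it from a law determined by $d^b(v)$. By Claim 7, the laws of $J$ for $b=0$ and $b=1$ are within $1/100$ of each other.

Since $\|x^b\|_1\ge n/2$ and $\lambda\ge\rho^2$, for large $n$ the counts supply at least $\lambda n/4$ samples from $p^b$ with probability at least $0.99$. A tester using at most that many samples would distinguish the two laws with advantage at least $1/3-0.02$, which is impossible. Since $\lambda n/4=\Omega(n/\epsilon^2)$, the theorem follows. ■

### 2.2 Applications of the lower bound for midpoint systems

The proof of Claim 7 used only the way symbols are distributed, the bound on the number of own elements, and the fact that the values in a block are determined by the symbols in it. We may therefore replace the gates by other gadgets of constant size.

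**Theorem 8** *Let $a$ be a shape inequality with $k\ge3$ terms. There are constants $c,\Delta>0$ such that for every large $n$ there is an $a$-system of degree at most $\Delta$ on $n$ elements for which, for every $\epsilon\in(0,c)$, every $\epsilon$-tester uses at least $cn/\epsilon^2$ samples.*

**Proof** It suffices to construct an $a$-system and vectors satisfying Claims 5–7, with larger constants $C_0,C_1$. Negating $a$, $d^0$ and $d^1$ preserves these claims, so we may assume that $a$ has at least two negative entries.

First allow repeated elements. Put $g$ in all the positive positions, $u$ in one negative position, and $v$ in the remaining positions. This expresses
$$z(g)\ge\alpha z(u)+(1-\alpha)z(v)$$
for a fixed $\alpha\in(0,1)$. Taking $u=v$ expresses $z(g)\ge z(u)$.

To express a midpoint constraint with distinct tails, we use von Neumann's method for unbiasing a coin [vN51]. Add two elements $s,s'$ and impose
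$$\begin{aligned}z(s)&\ge\alpha z(g)+(1-\alpha)z(u),\\ z(s')&\ge\alpha z(v)+(1-\alpha)z(g),\\ z(g)&\ge\alpha z(s)+(1-\alpha)z(s').\end{aligned}$$
Substituting the first two inequalities into the third gives $2z(g)\ge z(u)+z(v)$. Conversely, if this holds, all three are satisfied when the first two are made equalities. We define $d^b(s)$ and $d^b(s')$ in that way, and count $s,s'$ as own elements of the block that owns $g$. Their values are convex combinations of the values at $g,u,v$, so they obey the bound in Claim 5.

To remove repetitions, replace each element by $k$ clones of the same value, and impose $a$ on all $k!$ orderings of the clones. The left sides of these constraints sum to zero, so each is zero in any solution. Exchanging the clones in a positive and a negative position then shows that all clones are equal. Each original constraint can now use distinct clones.

The size and the degree have grown by constant factors, and every solution of the new system restricts to a solution of the old one. Hence Claims 5–7 continue to hold, and the rest of the proof of Theorem 4 is unchanged. ■

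The next application concerns concavity in its usual geometric sense. A function $p$ on a finite set $X\subset\mathbb R^n$ is *concave* if $p(y)\ge\sum_i\lambda_ip(y_i)$ whenever $y\in X$ is a convex combination $\sum_i\lambda_iy_i$ of other points of $X$.

**Corollary 9** *For every large $n$ and every sufficiently small $\epsilon$, there is a set $X$ of $n$ points in $\mathbb R^n$ such that $\epsilon$-testing concavity of a distribution on $X$ requires $\Omega(n/\epsilon^2)$ samples.*

**Proof** Take the system of Theorem 4 on a set $V$ of $\lfloor n/3\rfloor$ elements, and let $K$ be its cone. Each element is the head of at most two constraints, and two constraints with the same head have disjoint sets of tails.

Fix a small $\eta>0$. Let $X$ contain a standard basis vector $e_v$ for each $v\in V$. For each constraint $j$, with head $u$ and tails $v,v'$, add the point $y_j$ defined by
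$$e_u=\tfrac{1-\eta}2(e_v+e_{v'})+\eta\,y_j.\tag{2}$$
Pad $X$ to size $n$ with further basis vectors. Extend distributions on $V$ to $X$ by zero.

Suppose $p\in K$. Each $y_j$ is a vertex of the convex hull of $X$. Indeed, it is the unique maximizer over $X$ of the linear functional with coefficient $1$ at $u$, coefficient $-1$ on $\{v,v'\}$, and $0$ elsewhere. So concavity needs checking only at basis vectors.

Every linear relation among the points of $X$ is a combination of the relations (2). If the relation expresses a basis vector as a convex combination of other points, then the coefficient of $y_j$ shows that the $j$th multiplier is nonnegative. Each relation (2) gives an inequality that $p$ satisfies. Hence $p$ is concave.

Conversely, every concave distribution $p'$ on $X$ satisfies $p'(e_u)\ge\frac{1-\eta}2(p'(e_v)+p'(e_{v'}))$ for every constraint. By compactness, if $\eta$ is small enough then the restriction of any such $p'$ to $V$ is within $\epsilon$ of $K$. A distribution that is $4\epsilon$-far from $K$ is at distance at least $2\epsilon$ from every vector of $K$, so its extension is $\epsilon$-far from concave. Theorem 4 now applies. ■

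### 2.3 Testing equations with three terms

Because probabilities are nonnegative, equations can simulate inequalities by means of slack elements. The slacks must then be hidden, so we damp the signal toward zero instead of toward the uniform distribution.

**Theorem 10** *There is an $\epsilon_0>0$ such that for every large $n$ there is a bounded-degree system of equations $z(u)=z(v)+z(v')$ on $n$ elements for which $\epsilon_0$-testing requires $\Omega(n)$ samples.*

**Proof** We express the needed constraints on nonnegative vectors as follows.

- The constraint $z(g)\ge z(u)$ becomes $z(g)=z(u)+z(s)$, with a new slack element $s$.
- Exact halving becomes $z(u)=z(g)+z(g')$, together with $z(g)\ge z(g')$ and $z(g')\ge z(g)$.
- An average is a sum followed by an exact halving.

Build the blocks of Theorem 4 from these gadgets, without references. At level $0$ use the values $1$ and $0$ in place of $1$ and $-1$. The own elements of a block of level $i+1$ then have values in $[0,2w_i]$. As in Claim 5, the true output of a block of level $i$ has value $w_i$, and the other outputs have value at most $\theta_iw_i<w_i/2$.

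Add a set $O$ of $|T|$ references of value $1$, forced to be equal by a cycle of inequalities. For each top block, apply $5h+1$ exact halvings to a separate reference, obtaining an element $y$ of value $w_h/2$. Impose $z(y)\ge z(\mathrm{out}(\sigma^1))$. Give the slack of this constraint the positive part of the difference as its value, and count it as an own element of the top block. With larger constants $C_0,C_1$, the system fits in $n$ elements and $|T|=\Omega(n)$. Pad it with elements of value $0$.

Let $x^0,x^1$ be the resulting random vectors. Both have norm $\Theta(n)$, and $x^0$ satisfies the system. For each outcome of $x^1$, the induction of Claim 6 shows that every nonnegative solution satisfies $\operatorname{avg}_Tz\le\frac12\operatorname{avg}_Oz$. Both averages equal $1$ at $x^1$, so $x^1$ is at distance at least $|T|/2$ from every solution.

Observe counts $J_v\sim\mathrm{Poi}(\rho x^b(v)/2)$. Elements outside the blocks have fixed values. For an element inside a block, $J_v=0$ with probability at least $1-\rho\,\omega(v)$, whatever its value. So the counts can again be generated from $(R,x^b|_R)$, and the proof of Claim 7 shows that their two laws are within $1/100$. With high probability the counts supply $\Omega(n)$ samples, and the theorem follows as before. ■

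## 3 Testers via the Helly property

The circuits of Section 2 combine many elements into a single implied inequality, none of whose small parts need be violated. We now show that without this phenomenon, testing is easier than learning.

**Definition 11** *A cone $K$ has Helly number at most $k$ if the following holds for every product $\prod_vQ_v$ of compact intervals. If for every set $S$ of at most $k$ coordinates some $z\in K$ has $z(v)\in Q_v$ for all $v\in S$, then $K$ meets $\prod_vQ_v$.*

**Theorem 12** *For fixed $k$ and $\epsilon$, every cone in $\mathbb R^n_{\ge0}$ with Helly number at most $k$ has an $\epsilon$-tester using $o(n)$ samples, uniformly over the cone.*

**Proof** The tester will search for many disjoint local violations. There are too many candidate families of violations for a union bound, and the following lemma reduces their number. The function $f$ may tend to zero arbitrarily fast.

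**Lemma 13** *For every $k\ge1$, $\alpha\in(0,1]$ and $f:(0,1]\to(0,1]$, there is a finite set $\Theta\subset(0,1]$ such that the following holds for large $N$. Let $H$ be a hypergraph on at most $N$ vertices, with nonempty edges of size at most $k$. Let $A$ be a random vertex set that always contains at least $\alpha N$ disjoint edges. Then there are $\theta\in\Theta$ and $M\subseteq H$, of maximum degree at most $2^{k-1}$, such that*
$$\Pr[A\text{ contains at least }\theta N\text{ edges of }M]\ge e^{-f(\theta)N}.$$

**Proof** We use induction on $k$. For $k=1$, take $M=H$ and $\theta=\alpha$. For $k\ge2$, put
$$\tau=\alpha/4,\qquad\theta^*=\tau^{k+1}/4,\qquad\xi=(\theta^*/2)^2,\qquad\sigma_0=f(\theta^*)/2.$$
For $i=0,\dots,\lceil1/\xi\rceil-1$ in turn, define
$$s_i=\sigma_i/4,\qquad\kappa_i=s_i^k\xi/k,\qquad\alpha_i=\alpha\kappa_i/(8k).$$
Let $\Theta_i$ be given by the lemma for $(k-1,\alpha_i/2,f/4)$, and let $\sigma_{i+1}=\frac14\min(\sigma_i,\min_{\Theta_i}f)$. We take $\Theta=\{\theta^*\}\cup\bigcup_i\Theta_i$.

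Let $\mathcal E(\sigma)$ be the maximum of $\sum_v\Pr[v\in A\mid E]^2$ over events $E$, determined by $A$, of probability at least $e^{-\sigma N}$. This is monotone in $\sigma$ and lies in $[0,N]$. So for some $i$ we have $\mathcal E(\sigma_i)-\mathcal E(\sigma_{i+1})\le\xi N$. From now on, condition on an event attaining $\mathcal E(\sigma_{i+1})$.

For every vertex set $S$ with $|S|\le2s_iN$,
$$\sum_v\operatorname{Var}\big(\Pr[v\in A\mid A\cap S]\big)\le2\xi N.\tag{3}$$
Indeed, the values of $A\cap S$ of conditional probability below $e^{-3\sigma_iN/4}$ have total probability $o(1)$. Every other value defines an event allowed in $\mathcal E(\sigma_i)$.

For each $A$, fix a matching $M(A)$ of at least $\alpha N$ edges inside $A$. Let $\pi(e)=\Pr[e\in M(A)]$ and $p_v=\Pr[v\in A]$, so that $\sum_{e\ni v}\pi(e)\le p_v$. Call a pair of vertices *heavy* if the edges containing it have total $\pi$-weight at least $\kappa_i$.

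*Case 1: the edges containing a heavy pair have weight at least $\alpha N/2$.* The graph of heavy pairs has degree at most $k/\kappa_i$, so it splits into at most $2k/\kappa_i$ matchings. For one such matching $P$, the edges containing a pair of $P$ have weight at least $2\alpha_iN$. With probability at least $\alpha_i$, the matching $M(A)$ has at least $\alpha_iN$ of these edges. Condition on this event too.

Add a new vertex for each pair of $P$, and put it in $A$ when both members of the pair are in $A$. In each edge containing a pair of $P$, replace one such pair by its new vertex. Discard the other edges. The new hypergraph has at most $2N$ vertices, and edges of size at most $k-1$.

Apply the induction hypothesis with $2N$ in place of $N$, and undo the replacement, which at most doubles the degree. We obtain $\theta\in\Theta_i$ and $M$ with unconditional success probability at least
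$$e^{-\sigma_{i+1}N}\cdot\alpha_i\cdot e^{-f(\theta)N/2}\ge e^{-f(\theta)N}.$$

*Case 2: the set $H'$ of edges containing no heavy pair has weight at least $2\tau N$.* Edges containing a vertex with $p_v<\tau$ have weight at most $\tau N$. Hence
$$\sum_{e\in H'}\pi(e)\prod_{v\in e}p_v\ge\tau^{k+1}N=4\theta^*N.$$
Order the vertices, let $a_v$ be the indicator of $v\in A$, and define
$$g_v=\sum_{e\in H':\,v\in e}\pi(e)\prod_{u\in e,\,u<v}a_u\prod_{u\in e,\,u>v}p_u\ \in[0,1].$$
Telescoping each product gives
$$\sum_{e\in H'}\pi(e)\Big(\Pr[e\subseteq A]-\prod_{v\in e}p_v\Big)=\sum_v\operatorname{Cov}(a_v,g_v).\tag{4}$$

Let $S$ contain each vertex independently with probability $s_i$. Estimate $g_v$ by keeping the terms with $e\setminus\{v\}\subseteq S$ and dividing each by $s_i^{|e|-1}$. For fixed $A$ this estimate is unbiased. Two terms are correlated only if their edges share a vertex other than $v$, so the variance is at most
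$$s_i^{-k}\sum_{u\ne v}\Big(\sum_{e\in H':\,u,v\in e}\pi(e)\Big)^2\le s_i^{-k}k\kappa_i=\xi.$$
Let $\hat g_v$ be the estimate clipped to $[0,1]$. We can fix $S$ with $|S|\le2s_iN$ and $\sum_v\mathbb E|g_v-\hat g_v|\le2\sqrt\xi N$.

Since $\hat g_v$ is a function of $A\cap S$, inequality (3) and Cauchy–Schwarz give $\sum_v|\operatorname{Cov}(a_v,\hat g_v)|\le\sqrt{2\xi}N$. Thus (4) is at most $4\sqrt\xi N=2\theta^*N$ in absolute value, and
$$\sum_{e\in H}\pi(e)\Pr[e\subseteq A]\ge2\theta^*N.$$
As $\pi$ is an average of matchings, some fixed matching $M$ has at least $2\theta^*N$ edges in $A$ in expectation. It has at least $\theta^*N$ edges in $A$ with probability at least $\theta^*$. Removing the conditioning leaves probability at least $\theta^*e^{-\sigma_0N}\ge e^{-f(\theta^*)N}$. ■

Fix any $\gamma>0$. Put $x=np$, and observe independent counts $J_v\sim\mathrm{Poi}(\gamma x(v))$. This takes at most $2\gamma n$ samples, except with probability $o(1)$. It suffices to construct a tester from these counts for all large $n$.

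Let $\eta=\epsilon/(20k)$, and define the *cell vector* of $x$ by $c^x(v)=\lfloor x(v)/\eta\rfloor$. For an integer $i\ge0$, let $I_i=[(i-1)\eta,(i+2)\eta]$. A *pattern* assigns nonnegative integers $c(v)$ to at most $k$ elements. A vector $z$ *fits* the pattern if $z(v)\in I_{c(v)}$ at each of these elements. A cell vector *contains* the pattern if it extends it.

**Lemma 14** *For every $\alpha\in(0,1]$ there is a $\beta>0$ such that, for large $n$, every family $\mathcal F$ of nonempty patterns has a test based on $J$ with the following behavior, except with probability $e^{-\beta n}$. It accepts if $x$ fits no member of $\mathcal F$. It rejects if $c^x$ contains at least $\alpha n$ members of $\mathcal F$ on disjoint sets of elements.*

**Proof** Let $L=\lceil2/(\alpha\eta)\rceil$. At most $\alpha n/2$ elements have $c^x(v)\ge L$. Regard the members of $\mathcal F$ with all values below $L$ as a hypergraph $H$ on the $N=Ln$ pairs $(v,i)$ with $i<L$. In the rejecting case, the set of vertices of the form $(v,c^x(v))$ contains at least $\alpha N/(2L)$ disjoint edges.

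The functions $y\mapsto\mathbb E\,t^{\mathrm{Poi}(\gamma y)}=e^{-\gamma(1-t)y}$, for $0<t<1$, span a dense subspace of the continuous functions on $[0,\infty)$ that vanish at infinity. To see this, note that a finite signed measure annihilating them has a Laplace transform vanishing on an interval, and so is zero.

Choose continuous functions $\phi_i:[0,\infty)\to[0,1]$ equal to $1$ on $[i\eta,(i+1)\eta]$ and to $0$ outside $I_i$. For each $\theta\in(0,1]$, density gives bounded functions $\psi_i$, for $i<L$, with
$$\sup_{y\ge0}\big|\mathbb E\,\psi_i(\mathrm{Poi}(\gamma y))-\phi_i(y)\big|\le\theta/4^{k+1}.$$
For $M\subseteq H$ of degree at most $2^{k-1}$, let
$$Z_{\theta,M}=\sum_{e\in M}\prod_{(v,i)\in e}\psi_i(J_v).$$
Its mean is within $\theta N/8$ of $\sum_{e\in M}\prod_{(v,i)\in e}\phi_i(x(v))$. This last sum is $0$ in the accepting case, and is always at least the number of edges of $M$ contained in $c^x$. Each count affects boundedly many bounded terms. By McDiarmid's inequality, $Z_{\theta,M}$ deviates from its mean by $\theta N/4$ with probability at most $2e^{-2f(\theta)N}$, for some $f(\theta)\in(0,1]$ independent of $n$, $x$ and $M$.

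Consider all vertex sets containing at least $\alpha N/(2L)$ disjoint edges. Apply Lemma 13, with this $f$, to the uniform distribution on them. Record the pair $(\theta,M)$, remove the sets containing at least $\theta N$ edges of $M$, and repeat until none remain. There are at most $2^N$ sets, so each $\theta\in\Theta$ is recorded at most $Ne^{f(\theta)N}+1$ times.

Reject if $Z_{\theta,M}\ge\theta N/2$ for some recorded pair. Since $\Theta$ is finite, a union bound gives exponentially small error. ■

Call a pattern *forbidden* if no vector of $K$ fits it. A *guess* on a set $B$ is a map $c:B\to\mathbb Z_{\ge0}$ with $\eta\sum_{v\in B}c(v)\le n$. Its *residual family* consists of the nonempty patterns outside $B$ that form a forbidden pattern together with some restriction of $c$.

Choose constants in the following order. Let $b_{k+1}=\min(1,\eta^2\gamma/10)$. For $t=k,\dots,0$, let $\alpha_t=b_{t+1}/(2k)$, and let $\beta_t$ be given by Lemma 14 for $\alpha_t$. Then choose $0<b_t\le b_{t+1}/2$ so that there are at most $e^{\beta_tn/2}$ guesses on sets of size at most $b_tn$. This is possible because there are $\binom nj\binom{\lfloor n/\eta\rfloor+j}j$ guesses on sets of size $j$.

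The tester accepts if, for every $t\in\{0,\dots,k\}$ and every $B$ with $|B|\le b_tn$, some guess $c$ on $B$ meets all of the following conditions:

1. $\sum_{v\in B}|\eta c(v)-J_v/\gamma|\le2\eta n$.
2. $c$ contains no forbidden pattern.
3. The test of Lemma 14, with parameter $\alpha_t$, accepts the residual family of $c$.

With probability $1-o(1)$, none of the tests in condition 3 errs. Also $\mathbb E\|J/\gamma-x\|_2^2=n/\gamma$. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.9$ we have
$$\sum_{v\in B}|J_v/\gamma-x(v)|\le\eta n\quad\text{whenever }|B|\le b_{k+1}n.$$
Assume both events. If $p\in K$, then the restriction of $c^x$ to $B$ meets the three conditions, so the tester accepts.

Conversely, suppose the tester accepts. Start with $B_0=\emptyset$. Given $B_t$, take a guess on it that meets the conditions for $t$, and let $c^t$ be $c^x$ overwritten by this guess. Take a maximal collection of members of the residual family that are contained in $c^x$ and lie on disjoint sets. It has fewer than $\alpha_tn$ members. Add their elements to $B_t$ to form $B_{t+1}$. Then $|B_{t+1}|\le b_{t+1}n$, and every forbidden pattern contained in $c^t$ meets $B_{t+1}\setminus B_t$.

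Let $Q_v$ be the smallest interval containing $I_{c^t(v)}$ for all $t=0,\dots,k$. A set $S$ of at most $k$ elements misses one of the $k+1$ disjoint sets $B_{t+1}\setminus B_t$. For that $t$, the restriction of $c^t$ to $S$ is not forbidden. By the Helly property, $K$ meets $\prod_vQ_v$.

This box contains $x$, because $c^0=c^x$. Condition 1 gives $\eta\|c^t-c^x\|_1\le4\eta n$, so the box has $L_1$ diameter at most $(4k+3)\eta n<\epsilon n/2$. Hence $p$ is not $\epsilon$-far from $K$. This completes the proof of Theorem 12. ■

**Corollary 15** *For fixed $\epsilon$, every system of homogeneous linear inequalities with at most two terms each is $\epsilon$-testable with $o(n)$ samples.*

**Proof** On nonnegative vectors, such an inequality is vacuous, forces its elements to be zero, or has the form $z(u)\ge\mu z(v)$ with $\mu>0$. Each kind is preserved by the coordinatewise median of three vectors.

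The argument of Baker and Pixley [BP75] now gives Helly number at most $2$. Suppose $|S|\ge3$, and choose three coordinates of $S$. By induction, for each of them there is a solution that lies in the box on all the other coordinates of $S$. The median of these three solutions lies in the box on all of $S$. ■

### 3.1 About the optimality of the results

The bounds in Theorems 4 and 8 and Corollary 9 are tight up to a constant factor in both $n$ and $\epsilon$, since learning matches them. Theorem 10 is tight in $n$. Theorem 12 serves to locate the threshold. Its proof gives neither a useful rate nor an efficient algorithm, and the matching shows that the rate cannot be better than $n/\log n$ [AGP+19].

The lower bounds need elements that are constrained from both sides. Suppose every inequality has at most $k$ terms, and each element appears with the same sign in all of them. Then a box in the nonnegative orthant has one corner that is best for all the inequalities at once. The Helly number is therefore at most $k$, and Theorem 12 applies. So the reduction of general posets to bipartite ones in [AGP+19] has no analogue of linear size for three-term constraints.

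Our dichotomy covers inequalities whose coefficients sum to zero. We have not classified the others. In particular, we do not know whether systems of subadditivity constraints $p(u)\le p(v)+p(v')$ can require $\Omega(n)$ samples. We also do not know whether Corollary 9 holds for point sets in bounded dimension.
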